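# Ambient Priors: A Sharp Threshold at Temperature Three for Uniformly Improving Ambient SFT of a Single Softmax

Claude

*Autonomous unpublished manuscript*

## Abstract

Ambient SFT (Daras et al., 2026) fine-tunes a model while matching a frozen teacher at temperature $T$. We ask whether another estimator can do better on every target at once. We study one next-token distribution with free logits, learned from $n$ i.i.d. tokens under KL risk.

For $1<T\le3$, we construct a prior under which no estimator improves on Ambient SFT by more than $\widetilde O(1/n)$. This holds for every full-support teacher and every matching weight, and both enter only through logarithms.

The range of temperatures is sharp. Suppose that $n$ is proportional to the vocabulary size $k$, the teacher's logits are bounded, and the weight is of constant order. Consider all targets with collision probability at most $M/k$, for a large constant $M$. The largest improvement available on all of them is $O(\log^2k/k)$ for $1<T\le3$. For $T>3$ it is at least a positive constant, which our proof does not make explicit.

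## 1 Introduction

A small fine-tuning set contains most tokens a few times or not at all. The probabilities that a model assigns to these tokens depend heavily on its regularizer. Daras et al. (2026) propose to regularize by comparing the student with the pre-trained model after heating both to temperature $T$. In a log-linear model, they prove that a suitable temperature and weight generically beat three estimators: supervised fine-tuning (SFT), the teacher itself, and knowledge distillation (KD, the case $T=1$). Their analysis fixes the dimension, lets $n$ grow, and assumes a teacher error of order $n^{-1/2}$.

In this work, we ask how much room is left: can *any* estimator improve on Ambient SFT for all targets simultaneously, including when most tokens are rare?

A thought experiment suggests how to prove that none can. Suppose that the target were drawn from a prior, and that the output of Ambient SFT happened to be the posterior mean. Then any gain on some targets would be paid for on others. At $T=1$, a Dirichlet prior does this. At higher temperatures, Ambient SFT is a nonlinear function of the counts, and such a prior need not exist. We show that its existence is a classical moment problem, whose answer changes at $T=3$.

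Our contributions, all for a single context and $T>1$, are the following.

- **An exact characterization.** The rule that Ambient SFT applies to a token's count is a Poisson posterior mean if and only if $T\le3$, whatever the teacher and the weight (Theorem 3.1).
- **A lower bound against all estimators.** For $T\le3$ and any full-support teacher, Ambient SFT is within $\widetilde O(1/n)$ of the Bayes KL risk of a prior that we construct. The bound is non-asymptotic and loses no multiplicative factor (Theorem 3.2).
- **A better estimator above three.** Let $n\asymp k$, with bounded teacher logits and a weight of constant order. For $T>3$, a correction to the rare tokens lowers the risk by a constant on every target with collision probability $O(1/k)$. For $T\le3$ no estimator does this, once the class is large enough (Theorem 3.3).

## 2 Background

**Notation.** The vocabulary is $[k]$, with $k\ge2$. The teacher $q$ has full support and smallest entry $q_{\min}$. We observe $n\ge1$ i.i.d. tokens from a target $p$, with counts $N=(N_y)$. We write $\beta=1/T$. For a distribution $r$, its tempered version is $r_T(y)\propto r_y^\beta$.

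**Ambient SFT.** For a weight $\lambda>0$, the estimator is

$$
\hat p=\arg\min_r\Big\{-\frac1n\sum_yN_y\log r_y+\lambda\,\mathrm{KL}(q_T\|r_T)\Big\}.\tag{1}
$$

This is the log-linear objective of Daras et al. with one context and $k-1$ free logits.

**Risk and Bayes estimators.** The risk of an estimator $\tilde p$ is its expected excess validation loss, $R(\tilde p,p)=\mathbb E\,\mathrm{KL}(p\|\tilde p(N))$. We write $R(\tilde p,\Pi)$ for the average over $p\sim\Pi$. If $\bar p=\mathbb E[p\mid N]$ is the posterior mean, then conditioning on $N$ gives

$$
R(\tilde p,\Pi)-R(\bar p,\Pi)=\mathbb E_\Pi\,\mathrm{KL}(\bar p\|\tilde p)\ge0.\tag{2}
$$

## 3 Method and Theoretical Results

**Problem setting.** We fix $(q,\lambda,T)$ and compare $\hat p$ with arbitrary estimators, which may depend on these parameters. Unless stated otherwise, $T>1$.

### 3.1 Ambient SFT as a rule on counts

We first solve (1). Define the pseudo-counts $a_y=(n\lambda/T)\,q_T(y)$ and their sum $A=n\lambda/T$. For $w,u>0$, let $x_w(u)$ be the positive root of

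$$
x+wx^\beta=u.\tag{3}
$$

The sum $X_w(N)=\sum_yx_w(N_y+a_y)$ decreases strictly from $n+A$ to $0$ as $w$ grows. So a unique $\hat w$ satisfies $X_{\hat w}(N)=n$. We claim that

$$
\hat p_y=x_{\hat w}(N_y+a_y)/n.\tag{4}
$$

Indeed, (1) is strictly convex in the logits modulo shifts, and its stationarity condition is $nr_y+A\,r_T(y)=N_y+a_y$. For the vector (4), the terms $\hat wx^\beta$ sum to $A$, so they equal $A\,\hat p_T(y)$. Stationarity is then exactly (3).

**Special case 1: $T=1$.** The rule is affine in the count, and $\hat p$ is the posterior mean under the Dirichlet prior with parameter $n\lambda q$.

**Special case 2: $T=2$.** Here $x_w(u)=\big(\sqrt{u+w^2/4}-w/2\big)^2$. Each further occurrence of a token raises its estimate by more than the previous one did. This convexity holds at every $T>1$.

### 3.2 Theoretical Analysis of the Rule

We treat a single token first, then the full estimator, and finally the regime of scarce data. All proofs are in Appendix A.

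#### 3.2.1 Equivalence to a posterior mean

The count of a rare token is approximately Poisson with mean $\mu=np_y$. Ambient SFT estimates $\mu$ by $x_w(N+a)$.

**Theorem 3.1 (The critical temperature).** *Let $T>1$ and $w,a>0$, and let $N\mid\mu\sim\mathrm{Poi}(\mu)$.*

*(a) If $T\le3$, there is a prior $\pi_{w,a}$ on $(0,\infty)$ such that $\mathbb E[\mu\mid N=j]=x_w(j+a)$ for every integer $j\ge0$. Under this prior, $\log\mathbb P(N=j)=-(wT+o(1))j^{1/T}$ as $j\to\infty$.*

*(b) If $T>3$, no prior on $[0,\infty)$ has these posterior means. Moreover, changing the rule at finitely many counts strictly lowers its risk at every $\mu\ge0$, under the loss $x-\mu+\mu\log(\mu/x)$.*

Up to three, the temperature therefore sets the tail exponent of a prior predictive distribution. A hotter teacher makes very large counts less surprising.

The number three comes from one identity. After rescaling, (3) becomes $Y+Y^T=U$, and its solution satisfies

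$$
\frac1U-\frac{Y'(U)}{Y(U)}=\frac{T-1}{TU+Y+Y^{2-T}}.\tag{5}
$$

The map $Y\mapsto Y^{2-T}$ sends the right half-plane into itself exactly when $|2-T|\le1$. This supplies the positivity needed for a prior. Above three, a branch point of $Y$ enters that half-plane and rules out every prior.

#### 3.2.2 A lower bound against all estimators

In the actual estimator, the counts are multinomial and $\hat w$ depends on the data. The next theorem shows that this costs about as much as estimating one scalar.

**Theorem 3.2 (Lower bound).** *Let $1<T\le3$. Take any $n,k,\lambda$ and any full-support teacher $q$, and put $K=n+\lambda+1/\lambda+1/q_{\min}$. There is a prior $\Pi$ on targets such that every estimator $\tilde p$ satisfies*

$$
R(\tilde p,\Pi)\ \ge\ R(\hat p,\Pi)-\frac{C\log^2K}{n},
$$

*where $C$ is an absolute constant.*

To obtain $\Pi$, draw independent intensities $\mu_y\sim\pi_{w,a_y}$ for a suitable $w$. Condition their Poisson counts to total $n+1$, and normalize the intensities.

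#### 3.2.3 Sharpness when data are scarce

Fix $L\ge1$ and assume

$$
n/k,\quad\lambda,\quad kq_y\ \in\ [1/L,L]\qquad\text{for all }y.\tag{6}
$$

The last condition says that the teacher's logits have bounded range. Let $\mathcal P_M=\{p:\sum_yp_y^2\le M/k\}$. The largest uniform improvement on this class is

$$
\mathrm{Gain}_M=\sup_{\tilde p}\ \inf_{p\in\mathcal P_M}\big[R(\hat p,p)-R(\tilde p,p)\big].
$$

**Theorem 3.3 (Sharp threshold).** *Fix $T>1$, $L\ge1$ and $M\ge M_0(T,L)$. There are $c,C,k_0>0$, depending only on $T,L,M$, such that the following hold under (6) for all $k\ge k_0$.*

*(a) $R(\hat p,p)\ge c$ for every $p\in\mathcal P_M$.*

*(b) If $T\le3$, then $\mathrm{Gain}_M\le C\log^2k/k$. Also, under the prior of Theorem 3.2, KD with any deterministic weight in $[0,\infty]$ has risk at least $R(\hat p,\Pi)+c$. This includes SFT and the frozen teacher.*

*(c) If $T>3$, then $\mathrm{Gain}_M\ge c$. An improvement of $c$ is achieved by an estimator of the form*

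$$
\tilde p_y\propto\hat p_y\exp\big(\varepsilon\,h(\hat w,a_y,N_y)\big),\tag{7}
$$

*where $h$ vanishes once the count exceeds a constant.*

The prior lies almost entirely in $\mathcal P_M$. By part (a), the error term of Theorem 3.2 is thus a vanishing fraction of the risk. The constant in part (c) comes from a compactness argument and may be very small.

## 4 Related Work

Matching softened predictions goes back to Hinton et al. (2015), and Li and Hoiem (2017) use it against forgetting. Our starting point is Theorem 3.2 of Daras et al. (2026). In their local limit the penalty is quadratic at every temperature, so it corresponds to a Gaussian prior and no threshold appears. We compare with all estimators at finite $n$, and we separate Ambient SFT from KD by a constant when $n\asymp k$.

Balasundaram and Thangaraj (2026) study distribution estimation near a known reference. Balasundaram et al. (2026) obtain KL risk $O(\min\{\Delta,k/n\})$ on a KL ball of radius $\Delta$ by linear interpolation. They match this order from below for a uniform reference. Bounds up to constant factors cannot decide whether a uniform improvement exists.

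Conjugate priors give affine posterior means (Diaconis and Ylvisaker, 1979). The idea that a penalized estimator can be a posterior mean for a prior other than its exponentiated penalty is developed by Gribonval (2011) and Gribonval and Nikolova (2021). They pass from priors to penalties, and we need the reverse direction. Related existence questions have been studied for Gaussian Tweedie rules (Datta and Polson, 2025) and Poisson posterior medians (Barnes et al., 2025). Cannella et al. (2026) prove that the Poisson empirical Bayes rule based on nonparametric maximum likelihood is inadmissible.

Several of our tools are classical. Writing a Poisson posterior mean as a ratio of moments is the formula of Robbins (1956). Products of values of a Bernstein function form moment sequences (Bertoin and Yor, 2001; Berg and Durán, 2004), and our Lévy–Khintchine step follows Berg (2007). For $1<T\le2$, the root $Y$ is a Bernstein function, so those results already give the moment property behind Theorem 3.1(a). For $T>2$ it is not, since $Y''(0+)=0$. To our knowledge, the range $2<T\le3$, the converse, and the statistical consequences are new. Conditioning product weights on their total is standard for zero-range processes (Evans and Hanney, 2005), and (13) below is a Stein identity in the style of Chen (1975).

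## 5 Conclusion and Future Work

For a single softmax and $1<T\le3$, Ambient SFT is Bayes-optimal up to $\widetilde O(1/n)$ for a suitable prior. In the regime of Theorem 3.3, every higher temperature admits a uniform improvement. The default $T=2.5$ of Daras et al. lies below the threshold, and some of their per-source temperatures lie above it.

These results do not show that hotter temperatures perform poorly in practice. We have not estimated the margin in Theorem 3.3(c), and we claim no improvement outside $\mathcal P_M$. Determining that margin remains open, as does the case of features shared between contexts.

## Appendix A: Theory

### A.1 Preliminaries

Write $x=x_w(u)$ and $v=v_w(u)=u-x=wx^\beta$. Primes on $x$ and $v$ denote derivatives in $u$. Differentiating (3) gives

$$
x'=\frac{x}{x+\beta v},\qquad v'=\frac{\beta v}{x+\beta v},\qquad\frac{\partial\log x}{\partial\log w}=-Tv'.\tag{8}
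$$

So $x$ and $v$ are increasing and $1$-Lipschitz in $u$. Since $v/x$ decreases strictly, $v$ is strictly concave and $x$ is strictly convex. Also,

$$
\beta v/u\le v'\le v/u,\qquad xv'\le v.\tag{9}
$$

Put $m_0=1$ and $m_j=\prod_{i<j}x_w(i+a)$. We have $x_w(j+a)/(j+1)=1-(w+o(1))j^{\beta-1}$, and hence

$$
\log(m_j/j!)=-(wT+o(1))j^\beta.\tag{10}
$$

Let $\mathbb H=\{\operatorname{Re}U>0\}$. Complex powers are principal. We use four classical theorems.

- **Nevanlinna** (Akhiezer, 1965). Let $\psi$ be holomorphic on $\mathbb H$ with positive real part, and let $U\psi(U)\to s<\infty$ as $U\to+\infty$. Then $\psi(U)=\int_{\mathbb R}(U+i\xi)^{-1}\sigma(d\xi)$ for a positive measure $\sigma$ of mass $s$.
- **Carlson** (Titchmarsh, 1939). Let $f$ be holomorphic on $\operatorname{Re}s\ge0$ and $O(e^{c|s|})$ for some $c<\pi$. If $f$ vanishes at all nonnegative integers, then $f\equiv0$.
- **Landau** (Widder, 1941). The Laplace transform of a positive measure on $[0,\infty)$ is singular at its abscissa of convergence, when that abscissa is finite.
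- **Stieltjes** (Widder, 1941). Define a linear functional on polynomials by $\mathcal L(\mu^j)=m_j$. Then $(m_j)$ is the moment sequence of a positive measure on $[0,\infty)$ if and only if $\mathcal L(Q)\ge0$ for every polynomial $Q$ that is nonnegative there.

### A.2 Proof of Theorem 3.1

For a prior $\pi$, let $\nu(d\mu)\propto e^{-\mu}\pi(d\mu)$ be a probability measure. The posterior mean at count $j$ is $\int\mu^{j+1}d\nu/\int\mu^jd\nu$. So $\pi$ has the required posterior means exactly when $\nu$ has moments $m_j$.

Conversely, suppose that $\nu$ has moments $m_j$. Then $\int e^\mu d\nu=\sum_jm_j/j!$ is finite by (10). Hence $\pi\propto e^\mu\nu$ is a proper prior, and $\mathbb P(N=j)\propto m_j/j!$. This also gives the tail formula. It remains to decide when such a $\nu$ exists.

Let $Y(U)$ be the positive root of $Y+Y^T=U$, and put $b=w^{T/(T-1)}$. Then $x_w(u)=b\,Y(u/b)^T$.

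**Part (a): $1<T\le3$.**

*Extension to the half-plane.* Consider $\Theta(Y)=Y+Y^T$ on $\mathbb H$. Its derivative $1+TY^{T-1}$ does not vanish, because $|\arg Y^{T-1}|<\pi$. On the imaginary axis, $\operatorname{Re}\Theta(Y)=|Y|^T\cos(\pi T/2)\le0$. Also $|\Theta(Y)|\to\infty$ as $|Y|\to\infty$.

Thus $\Theta:\mathbb H\cap\Theta^{-1}(\mathbb H)\to\mathbb H$ is a proper local biholomorphism, and hence a covering. Since $\mathbb H$ is simply connected, the component containing $(0,\infty)$ is mapped bijectively. Its inverse extends $Y$ to a holomorphic map $\mathbb H\to\mathbb H$.

*Positivity.* Since $Y'/Y=1/(Y+TY^T)$, we have

$$
\psi(U):=\frac1U-\frac{Y'}Y=\frac{(T-1)Y^T}{(Y+Y^T)(Y+TY^T)}=\frac{T-1}{TU+Y+Y^{2-T}},
$$

which is (5). All three terms in the last denominator have positive real part, so $\operatorname{Re}\psi>0$. Moreover, $U\psi(U)\to1-\beta$ as $U\to+\infty$. Nevanlinna's theorem gives a measure $\sigma$ of mass $1-\beta$. Taking real parts for $U>0$, we obtain

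$$
\frac{Y'(U)}{Y(U)}=\int_0^\infty e^{-Ut}g(t)\,dt,\qquad g(t)=1-\int\cos(\xi t)\,\sigma(d\xi)\in[\beta,2-\beta].
$$

*The measure.* It follows that $(\log x_w)'(u)=T\int_0^\infty e^{-ut}g(bt)\,dt$. Integrate from $a$ to $a+i$ and sum over $i<j$. This gives

$$
\log m_j=j\log x_w(a)+\int_0^\infty\big(e^{-jt}-1+j(1-e^{-t})\big)\,\eta(dt),\qquad\eta(dt)=\frac{Tg(bt)e^{-at}}{t(1-e^{-t})}\,dt.
$$

The measure $\eta$ is positive and integrates $\min(1,t^2)$. By the Lévy–Khintchine formula, the right side equals $\log\mathbb Ee^{jW}$ for an infinitely divisible $W$ with only negative jumps. Take $\nu$ to be the law of $e^W$.

**Part (b): $T>3$.**

Suppose that $\nu$ exists. The function $\Phi(s)=\int_{(0,\infty)}\mu^s\,d\nu$ is holomorphic on $\mathbb H$, and $\Phi(j)=m_j$ for $j\ge1$.

*The recursion extends beyond the integers.* Substituting $x=uz$ in (3) gives $z+wu^{\beta-1}z^\beta=1$. By the implicit function theorem, $x_w$ extends holomorphically to a half-plane $\operatorname{Re}u>u_0$, with $|x_w(u)|\le2|u|$. So for a large integer $s_0$, the function

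$$
D(s)=\frac{\Phi(s+1)-x_w(s+a)\Phi(s)}{\Gamma(s)}
$$

is holomorphic on $\operatorname{Re}s\ge s_0$ and vanishes at the integers there.

Write $s=\alpha+it$ with $\alpha\ge1$. Since $m_j\le\Gamma(j+a)/\Gamma(a)$, we have $|\Phi(s)|\le1+m_{\lceil\alpha\rceil}\le C\alpha^C\Gamma(\alpha)$. Also,

$$
\left|\frac{\Gamma(\alpha)}{\Gamma(s)}\right|^2=\prod_{j\ge0}\Big(1+\frac{t^2}{(\alpha+j)^2}\Big)\le\cosh\pi t.
$$

Hence $|D(s)|\le C|s|^Ce^{\pi|t|/2}$, and Carlson's theorem gives $D\equiv0$. By real analyticity,

$$
\Phi(s+1)=x_w(s+a)\,\Phi(s)\tag{11}
$$

for all real $s>0$.

*A meromorphic extension.* The part of $\Phi$ coming from $\mu>1$ is entire. The rest is the Laplace transform of a positive measure, with some abscissa $s_*\le0$. If $s_*>-a$, then (11) holds for all $s>s_*$, and $\Phi(s+1)/x_w(s+a)$ continues $\Phi$ holomorphically across $s_*$. This contradicts Landau's theorem.

So $\Phi$ is holomorphic on $\operatorname{Re}s>-a$, and $\Phi(u-a+1)/\Phi(u-a)$ extends $x_w$ meromorphically to $\mathbb H$. Therefore $Y(U)=U-x_w(bU)/b$ also extends meromorphically to $\mathbb H$.

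*The branch point.* Let $z(\zeta)$ be the holomorphic solution of $z+\zeta z^T=1$ near $\zeta=0$ with $z(0)=1$. Then $Y(U)=Uz(U^{T-1})$ for small positive $U$, and hence on a small half-disc in $\mathbb H$.

Put $\varphi=\pi/(T-1)$. Since $T>3$, the ray $U=e^{i\varphi}t$ lies in $\mathbb H$. On this ray $U^{T-1}=-t^{T-1}$, so for small $t>0$,

$$
Y(e^{i\varphi}t)=e^{i\varphi}\rho(t),\qquad\rho-\rho^T=t.
$$

Here $\rho$ is the increasing branch starting from zero. It is real analytic on $(0,t_c)$, where $\rho(t_c)=T^{-1/(T-1)}$, so the identity holds on that whole interval.

As $t\uparrow t_c$, the function $\rho$ stays bounded, so $Y$ has no pole at $e^{i\varphi}t_c$. But $\rho'=1/(1-T\rho^{T-1})\to\infty$, so $Y$ is not holomorphic there either. This contradiction shows that $\nu$ does not exist.

*The better rule.* By Stieltjes' theorem, there is a polynomial $Q_0\ge0$ on $[0,\infty)$ with $\mathcal L(Q_0)<0$. Let $J\ge1$ be its degree. Choose $c_0>0$ so that $Q=c_0Q_0+1+\mu^J$ satisfies $\mathcal L(Q)=0$.

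The $J$ polynomials $(\mu-x_w(j+a))\mu^j/j!$, for $j<J$, are linearly independent and annihilated by $\mathcal L$. They therefore span the kernel of $\mathcal L$ in degree at most $J$. Let $h(j)$ be the coefficients of $Q$ in this basis, and set $h(j)=0$ for $j\ge J$. Then, for every $\mu\ge0$,

$$
\mathbb E_{N\sim\mathrm{Poi}(\mu)}\big[h(N)\,(\mu-x_w(N+a))\big]=e^{-\mu}Q(\mu)\ge e^{-\mu}(1+\mu^J).\tag{12}
$$

Multiply the rule by $e^{\varepsilon h(N)}$, with $0<\varepsilon\le1$. Its risk changes by

$$
\mathbb E\big[x_w(N+a)(e^{\varepsilon h(N)}-1)-\varepsilon\mu h(N)\big]\le(-\varepsilon+C\varepsilon^2)\,e^{-\mu}(1+\mu^J),
$$

where $C$ does not depend on $\mu$. This is negative for small $\varepsilon$. ∎

### A.3 Proof of Theorem 3.2

Constants in this section are absolute. Since $q_T(y)\ge q_{\min}$, each of $n$, $k$, $A$, $1/A$ and $1/a_{\min}$ is at most $K^C$.

Under $\mathbb P_w$, let the pairs $(\mu_y,N_y)$ be independent, with $\mu_y\sim\pi_{w,a_y}$ and $N_y\mid\mu_y\sim\mathrm{Poi}(\mu_y)$. Write $|N|=\sum_yN_y$. Abbreviate $x_y=x_w(N_y+a_y)$ and $v_y=v_w(N_y+a_y)$.

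For one token, $(j+1)\mathbb P_w(N=j+1)=x_w(j+a)\mathbb P_w(N=j)$ and $N-x=v-a$. So, whenever the sums converge absolutely,

$$
\mathbb E_w[Nf(N)]=\mathbb E_w[xf(N+1)],\qquad\mathbb E_w[(v-a)f(N)]=\mathbb E_w\big[x\,(f(N+1)-f(N))\big].\tag{13}
$$

Taking $f=1$ gives $\mathbb E_wv=a$. Taking $f=v^\ell$, and using concavity and (9), gives

$$
\mathbb E_wv^{\ell+1}\le a\,\mathbb E_wv^\ell+\ell\,\mathbb E_w[v(v+1)^{\ell-1}].
$$

By induction, and because $x=(v/w)^T$,

$$
\mathbb E_wv^\ell\le C_\ell(1+a)^\ell,\qquad\mathbb E_wN=\mathbb E_wx\le C(1+a)^3w^{-T}.\tag{14}
$$

**Step 1: The prior and its posterior mean.** Let $\Pi$ be the law of $p=\mu/\sum_y\mu_y$ under $\mathbb P_w(\,\cdot\mid|N|=n+1)$. Given $\mu$, the $n+1$ tokens, listed in random order, are i.i.d. from $p$. Regard the first $n$ as the data.

Put $\gamma(w)=(n+1)\mathbb P_w(|N|=n+1)$. The probability that the data have counts $z$ and the last token is $y$ equals

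$$
\frac{(z_y+1)\,\mathbb P_w(N=z+e_y)}{\gamma(w)}=\frac{x_w(z_y+a_y)\,\mathbb P_w(N=z)}{\gamma(w)}.
$$

The posterior mean of $p$ is the conditional law of the last token. Hence, for $|z|=n$,

$$
\bar p_y(z)=\frac{x_w(z_y+a_y)}{X_w(z)},\qquad\mathbb P_\Pi(\text{data}=z)=\frac{X_w(z)}{\gamma(w)}\,\mathbb P_w(N=z).\tag{15}
$$

**Step 2: Choosing $w$.** We find $w\in[K^{-C},K^C]$ with $\gamma(w)\ge K^{-C}$.

Let $G(w)=\mathbb P_w(|N|>n)$ and $V=\sum_yv_y$. Sum (15) over $z$, apply (13) in each coordinate, and use $\mathbb E_wV=A$. This gives

$$
\gamma(w)=\mathbb E_w[X_w\mathbf 1_{|N|=n}]=\mathbb E_w[(V-A)\mathbf 1_{|N|>n}]=\mathbb E_w[(A-V)\mathbf 1_{|N|\le n}].\tag{16}
$$

By (8), the derivative in $\log w$ of $\log m_j$ for token $y$ is $-s_y(j)$, where $s_y(j)=T\sum_{i<j}v_w'(i+a_y)\le Tj$. Termwise differentiation is justified by (10) and the monotonicity of $m_j$ in $w$. Therefore

$$
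-\frac{dG}{d\log w}=\sum_y\operatorname{Cov}_w\big(\mathbf 1_{|N|>n},\,s_y(N_y)\big).
$$

Concavity and (9) give $v(u+1)-v(u)\ge\beta v(u)/(u+1)$ and $v'(u)\le v(u)/u$. So, with $\kappa=9(1+1/a_{\min})$, the function $\kappa v_w(j+a_y)-s_y(j)$ is nondecreasing in $j$. Nondecreasing functions of independent variables have nonnegative covariance. Together with (16), this yields

$$
-\frac{dG}{d\log w}\le\kappa\,\gamma(w).\tag{17}
$$

Set $w_-=A/(2(k+n+A))$. At $w=w_-$, on the event $|N|\le n$, we have $V\le w_-\sum_y(1+N_y+a_y)\le A/2$. There are two cases.

- If $G(w_-)\le1/2$, then (16) gives $\gamma(w_-)\ge A/4$, and we take $w=w_-$.
- Otherwise, (14) and Markov's inequality give $G(w_+)\le1/4$ for some $w_+=K^C$. By (17) and the mean value theorem, some $w\in[w_-,w_+]$ has $\gamma(w)\ge1/(4\kappa\log(w_+/w_-))$.

Fix this $w$. By (15), the law of the data has density at most $K^C$ with respect to the law of $N$ under $\mathbb P_w$.

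**Step 3: An exponential inequality.** Write $x^{(t)}=x_{we^t}$ and $v^{(t)}=v_{we^t}$. For one token, define

$$
f_t(j)=T\int_0^t\big(x^{(\omega)}(j+a)-j\big)\,d\omega=T\int_0^t\big(a-v^{(\omega)}(j+a)\big)\,d\omega.
$$

We claim that $\mathbb E_we^{f_t(N)}\le1$ for all real $t$.

For $t\ge0$ we have $f_t\le Tat$. For $t<0$ we have $f_t(j)\le Tw(1-e^t)(j+a)^\beta$. So (10) justifies differentiation under the expectation. By (13), with $u=N+a$,

$$
\frac d{dt}\mathbb E_we^{f_t(N)}=T\,\mathbb E_w\Big[e^{f_t(N)}\Big(x^{(t)}(u)-x^{(0)}(u)\,e^{f_t(N+1)-f_t(N)}\Big)\Big].
$$

By (8) and the definition of $f_t$,

$$
\log\frac{x^{(t)}(u)}{x^{(0)}(u)}=-T\int_0^t(v^{(\omega)})'(u)\,d\omega,
$$

$$
f_t(N+1)-f_t(N)=-T\int_0^t\big(v^{(\omega)}(u+1)-v^{(\omega)}(u)\big)\,d\omega.
$$

Concavity gives $v'(u)\ge v(u+1)-v(u)$. Thus the derivative is nonpositive for $t>0$ and nonnegative for $t<0$. The expectation is largest at $t=0$, which proves the claim.

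By independence, $\mathbb E_we^{F(t)}\le1$ for every $t$, where

$$
F(t)=T\int_0^t\big(X_{we^\omega}(N)-|N|\big)\,d\omega.
$$

On the event $|N|=n$, put $\hat t=\log(\hat w/w)$ and $\hat x_y=n\hat p_y$. Since $\hat w=A/\sum_y\hat x_y^\beta$ lies in $[A/(k+n),A]$, we have $|\hat t|\le B$ for a deterministic $B\le C\log K$. Also $|F'|\le T(n+A)$ on this event, so

$$
e^{F(\hat t)}\le e\,T(n+A)\int_{-B-1}^{B+1}e^{F(t)}\,dt.
$$

Take expectations and use the density bound from Step 2. We get $\mathbb E_\Pi e^{F(\hat t)}\le K^C$. Jensen's inequality then gives

$$
\mathbb E_\Pi F(\hat t)\le C\log K.\tag{18}
$$

**Step 4: From $F$ to the risk.** Write $x_y^{(\omega)}=x^{(\omega)}(N_y+a_y)$. For $\omega$ between $0$ and $\hat t$, the difference $x_y^{(\omega)}-\hat x_y$ has the sign of $\hat t$. Moreover, $0\le-\partial_\omega\log x_y^{(\omega)}\le T$ by (8). Since $\sum_y\hat x_y=n$,

$$
\begin{aligned}
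F(\hat t)&\ge\sum_y\int_0^{\hat t}\big(x_y^{(\omega)}-\hat x_y\big)\big(-\partial_\omega\log x_y^{(\omega)}\big)\,d\omega\\
&=\sum_y\Big(x_y-\hat x_y+\hat x_y\log\frac{\hat x_y}{x_y}\Big)\\
&=n\,\mathrm{KL}(\hat p\|\bar p)+\Big(X_w-n+n\log\frac n{X_w}\Big)\ \ge\ n\,\mathrm{KL}(\hat p\|\bar p).
\end{aligned}
$$

It remains to reverse the divergence. The numbers $\log(x_y/\hat x_y)$ share a sign and have size at most $TB$, so $\bar p_y/\hat p_y\le e^{TB}$. For $r>0$ we have

$$
r\log r-r+1\le C(1+\log^+r)(\sqrt r-1)^2,
$$

as the limits at $0$, $1$ and $\infty$ show. Squared Hellinger distance is at most KL divergence, so

$$
\mathrm{KL}(\bar p\|\hat p)\le C(1+TB)\sum_y\big(\sqrt{\bar p_y}-\sqrt{\hat p_y}\big)^2\le C\log K\cdot\mathrm{KL}(\hat p\|\bar p).
$$

With (18), this gives $\mathbb E_\Pi\mathrm{KL}(\bar p\|\hat p)\le C\log^2K/n$. Apply (2) to $\hat p$ and to $\tilde p$. ∎

### A.4 Proof of Theorem 3.3

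Constants now depend on $T,L,M$, and $k$ is large. Under (6), we have $K\le Ck$ and $a_y\in[1/(TL^3),L^3/T]$. Parts (a) and (c) hold for every $M\ge1$ and rest on the following lemma.

**Lemma A.1 (Reduction to Poisson counts).** *Let $p\in\mathcal P_M$ and $\mu_y=np_y$. There is a deterministic $w_p\in[c,C]$ with the following property. Suppose that each $\phi_y(w,j)$ is bounded in absolute value by $C(1+\mu_y)$ and is $C(1+\mu_y)$-Lipschitz in $\log w$. Then*

$$
\mathbb E\,\frac1n\sum_y\phi_y(\hat w,N_y)=\frac1n\sum_y\mathbb E\,\phi_y\big(w_p,\mathrm{Poi}(\mu_y)\big)+O(k^{-1/2}).
$$

*Proof.* Define $w_p$ by $\mathbb EX_{w_p}=n$. At $w=w_p$ we have $A=w_p\,\mathbb E\sum_yx_y^\beta\le w_p(k+n)$, so $w_p\ge c$. Next, $x_w(u)\le u^{1-\beta}\cdot u/w\le(1+u^2)/w$. Since $\mathbb E\sum_y(N_y+a_y)^2\le Ck$, this gives $w_p\le C$.

For $|\log(w/w_p)|\le1$, (8) shows that

$$
-\frac{\partial X_w}{\partial\log w}=\sum_y\frac{x_yv_y}{x_y+\beta v_y}\ge\frac12\sum_y\min(x_y,v_y)\ge ck.
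$$

Hence $\min(1,|\log(\hat w/w_p)|)\le|X_{w_p}-n|/(ck)$. Changing one observed token changes $X_{w_p}$ by at most one, so the Efron–Stein inequality gives $\operatorname{Var}X_{w_p}\le n$. Replacing $\hat w$ by $w_p$ therefore costs $O(k^{-1/2})$.

Finally, the total variation distance between $\mathrm{Bin}(n,p_y)$ and $\mathrm{Poi}(np_y)$ is at most $p_y$ (Barbour and Hall, 1984). Passing to Poisson counts costs at most $(C/n)\sum_y(1+\mu_y)p_y=O(1/k)$. ∎

**Part (a).** Apply the lemma to $\phi_y(w,j)=|\mu_y-x_w(j+a_y)|\,\mathbf 1_{j\le1}$. Since $x_{w_p}(1+a_y)-x_{w_p}(a_y)\ge c$, we obtain

$$
\mathbb E\|p-\hat p\|_1\ge\frac cn\sum_ye^{-\mu_y}\min(1,\mu_y)-O(k^{-1/2}).
$$

Tokens with $p_y<1/(4k)$ carry mass at most $1/4$, and so do tokens with $p_y>4M/k$. Thus at least $k/(8M)$ tokens have $\mu_y\in[1/(4L),4ML]$. The right side is then at least a positive constant. Pinsker's and Jensen's inequalities finish the proof.

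**Part (b).** Take $w$ and $\Pi$ from Appendix A.3. Call an event *negligible* if its $\mathbb P_w$-probability is $O(k^{-\ell})$ for every $\ell$. By Step 2, the event $|N|=n+1$ has probability at least $k^{-C}$. Negligible events therefore remain negligible after conditioning on it. By (15), negligible events about $N$ are also negligible under the law of the data.

A centered sum of $k$ independent variables with uniformly bounded moments of every order has $2\ell$-th moment $O(k^\ell)$. So its absolute value exceeds $k^{2/3}$ only on a negligible event. We use this fact several times.

*The parameter $w$ is of constant order.* By (14) and the Paley–Zygmund inequality, $\mathbb P_w(v_y\ge a_y/2)\ge c$. Outside a negligible event, at least $ck/2$ tokens satisfy this inequality. Each of them has $N_y+a_y\ge x_y\ge(a_{\min}/(2w))^T$. This must be compatible with $|N|=n+1$, so $w\ge c$.

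Now $N_y\le(v_y/w)^T+v_y$ has bounded moments of every order. So does $\mu_y$, whose moments are the factorial moments of $N_y$. Concentration of $|N|$ forces $\mathbb E_w|N|\ge n/2$, and (14) then gives $w\le C$. These constants depend only on $T$ and $L$.

*The bound on the gain.* Outside a negligible event, $\sum_y\mu_y^2\le Ck$. By the Poisson tail bound, the event $\{\sum_y\mu_y<n/2,\ |N|=n+1\}$ is negligible too. Therefore $\Pi(\mathcal P_M)\ge1-k^{-2}$ for $M\ge M_0(T,L)$.

Suppose that $\tilde p$ improves on $\hat p$ by $\delta>2/k$ throughout $\mathcal P_M$. Mix it with the uniform distribution, giving the latter weight $1/k$. This raises its loss by at most $2/k$ and caps its loss at $2\log k$. Applying Theorem 3.2 to the mixture gives

$$
(\delta-2/k)(1-k^{-2})-2k^{-2}\log k\le C\log^2k/k.
$$

Hence $\delta\le C\log^2k/k$.

*The comparison with KD.* With a deterministic weight, KD outputs $p_y^{\mathrm{KD}}=\alpha_y(N_y)/n$ for affine functions $\alpha_y$. By (15),

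$$
n\|\bar p-p^{\mathrm{KD}}\|_1\ge\sum_y|x_y-\alpha_y(N_y)|-|X_w-n|.
$$

The pairs $(w,a_y)$ lie in a compact subset of $(0,\infty)^2$, and $x_w$ is strictly convex. So for each $y$ there is a count $j\in\{0,1,2\}$ with $|x_w(j+a_y)-\alpha_y(j)|\ge c$. This count has $\mathbb P_w$-probability at least $c$, because $\sum_im_i/i!$ is monotone in $w$ and in $a$, and hence uniformly bounded.

Outside a negligible event, the sum above is thus at least $c'k$. Under $\mathbb P_w$, the quantity $X_w-|N|=A-V$ is a centered sum, so the last term is at most $k^{2/3}$ outside a negligible event. Pinsker's inequality and (2) show that KD exceeds the Bayes risk by a constant. Ambient SFT exceeds it by $O(\log^2k/k)$.

**Part (c).** Let $\mathcal W\subset(0,\infty)^2$ be a compact rectangle containing all pairs $(w_p,a_y)$ from Lemma A.1. At each point of $\mathcal W$, take the function $h$ from (12).

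Keep $h$ fixed and move $(w,a)$ slightly. Only the finitely many values $x_w(j+a)$ with $j<J$ enter (12). So on a neighborhood of the original point, the left side changes by at most $\frac12e^{-\mu}(1+\mu^J)$ for all $\mu\ge0$, and it stays at least $e^{-\mu}/2$.

Choose a finite subcover, combine the corresponding functions with a smooth partition of unity, and rescale. This gives a function $h(w,a,j)$ with $|h|\le1$. It is smooth and compactly supported in $(w,a)$, it vanishes for large $j$, and

$$
\mathbb E_{N\sim\mathrm{Poi}(\mu)}\big[h(w,a,N)\,(\mu-x_w(N+a))\big]\ge ce^{-\mu}\qquad\text{for all }(w,a)\in\mathcal W,\ \mu\ge0.
$$

Define $\tilde p$ by (7), and write $h_y=h(\hat w,a_y,N_y)$. For $0<\varepsilon\le1$,

$$
\mathrm{KL}(p\|\tilde p)-\mathrm{KL}(p\|\hat p)=-\varepsilon\sum_yp_yh_y+\log\sum_y\hat p_ye^{\varepsilon h_y}\le-\varepsilon\sum_y(p_y-\hat p_y)h_y+\varepsilon^2.
$$

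By (8), the functions $\phi_y(w,j)=h(w,a_y,j)(\mu_y-x_w(j+a_y))$ satisfy the hypotheses of Lemma A.1. The lemma and Jensen's inequality give

$$
\mathbb E\sum_y(p_y-\hat p_y)h_y\ge\frac cn\sum_ye^{-\mu_y}-O(k^{-1/2})\ge\frac{ck}n\,e^{-n/k}-O(k^{-1/2})\ge c_1,
$$

for a constant $c_1\in(0,1]$ and every $p\in\mathcal P_M$. Taking $\varepsilon=c_1/2$ lowers the risk by at least $c_1^2/4$ throughout $\mathcal P_M$. ∎
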